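# HOW FAR CAN CANDIDATE SELECTION STEER A FROZEN DIFFUSION MODEL? A SHARP DIMENSION-FREE LAW AND THE VALUE OF RE-EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen diffusion model can be steered by drawing $N$ candidates at each denoising step and keeping one. Iterative Q-guidance with exact evaluation converges to the best rule of this kind, which leaves open how good that rule is. We determine its worst-case error for every noise schedule, every sequence of Lipschitz constants of the backbone, and every $N$. The answer is an explicit formula that involves neither the dimension nor the shape of the target. No particle method or tree search with $N$ draws per step has a better worst case. On a geometric schedule, selection does the work of best-of-$N^n$ to leading exponential order, with $n$ proportional to the number of steps. Two candidates suffice to approach any set of probability $e^{-cn}$. On fine schedules, the required candidate count is asymptotically the fourth root of the count needed to follow the Doob $h$-transform. We also find the exact exponent of guidance by a fixed soft value. Finally, we give a sampler on which two candidates succeed after re-evaluation, while every base value function needs as large an exponent as best-of-$N$.

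## 1 INTRODUCTION

Diffusion models generate a sample through a sequence of noisy transitions (Ho et al., 2020; Song et al., 2021). Each transition can be drawn several times at the cost of one network call. Keeping the most promising draw steers the model without gradients and without changing its weights.

This is attractive in physical prediction, where a simulator can score a field but may not expose derivatives. The fields that agree with the simulator can be very rare under the pretrained model. If they have probability $p$, choosing among complete samples takes about $1/p$ trajectories. Choosing at every step should be cheaper, because small gains can accumulate.

It is not clear when they do. A selector commits before it sees later noise, the backbone is nonlinear, and the desired outputs may form an arbitrary subset of a high-dimensional space. We ask **how rare a target can be reached with $N$ candidates on a given schedule**, and whether values must be re-evaluated to reach it.

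### 1.1 Background and Contributions

Soft value-based decoding selects candidates using values of the base sampler (Li et al., 2025). Sequential Monte Carlo (SMC) methods use approximations of such values to resample a population (Wu et al., 2023; Singhal et al., 2025). Recent guarantees for SMC and backtracking assume that each base transition covers the corresponding reward-tilted transition (Rohatgi et al., 2025; Golowich et al., 2026; Zhu & Lu, 2026).

IQ-Diff (Anonymous, 2027) repeatedly re-evaluates the guided sampler and competes with $J_N^\star$, the reward of the best $N$-candidate selector. Its bound on $J_N^\star$ itself assumes that every tuple is likely to contain a near-optimal action, and it deteriorates as steps are added. We derive coverage from the Gaussian noise and a Lipschitz bound.

The contributions are as follows.

- **A sharp law for candidate selection.** Theorem 1 gives the minimax error of selection and shows that a single trajectory is minimax optimal among all searches. Corollary 1 extends the guarantee to entire target distributions and to $J_N^\star$.
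- **Exact candidate exponents.** Theorem 2 computes the exponents of optimal selection and of fixed soft-value guidance. Both are strictly smaller than the exponent needed to reproduce the tilted trajectory law.
- **An exponential benefit from re-evaluation.** Theorem 3 separates iterated guidance from all base-value guidance, at every strength and under every monotone reshaping of the reward.

Appendix A discusses further related work.

## 2 PRELIMINARIES

### 2.1 Gaussian Denoising Chains

Fix the context and the initial state $x_H\in\mathbb R^d$. The base sampler is

$$x_{h-1}=f_h(x_h)+\sigma_hz_h,\qquad h=H,\dots,1, \tag{1}$$

where $\sigma_h>0$ and the $z_h$ are independent standard Gaussian vectors. Stochastic DDIM and DDPM have this form. The maps $f_h$ need not come from an accurate score. A final deterministic step can be absorbed into the reward.

Let $P$ be the law of $x_0$ and $\Phi$ the standard normal distribution function. Let $m_N$ be the expected maximum of $N$ independent standard normals, so $m_2=1/\sqrt\pi$ and $m_N\sim\sqrt{2\log N}$.

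### 2.2 Terminal Errors and Their Rarity

An output is judged by an error $g(x_0)\ge0$, such as the distance to a simulator reference or to an arbitrary set. For a temperature $\tau\ge0$, define

$$V_0=e^{-g^2/(2\tau^2)},\qquad V_h(x)=\mathbb E[V_0(x_0)\mid x_h=x],\qquad p=V_H(x_H). \tag{2}$$

For $\tau=0$ we set $V_0=\mathbf 1\{g=0\}$, so $p$ is the base probability of the target set.

We write lower bounds on $p$ as $e^{-r^2/2}$. If $\tau>0$ and $p=e^{-r^2/2}$, the Gibbs variational principle gives

$$(\tau r)^2=\min_\mu\big\{\mathbb E_\mu g^2+2\tau^2D_{\rm KL}(\mu\|P)\big\}.$$

Thus $\tau r$ is the error level guaranteed by ideal KL-regularized fine-tuning. The *tilted trajectory law*, or Doob $h$-transform, has density $V_0(x_0)/p$ relative to (1).

## 3 METHODOLOGY

### 3.1 Selectors and Searches

A *selector* draws $N$ independent candidates from (1) at each step and keeps one, possibly at random.

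A *width-$N$ search* grows a tree rooted at $x_H$. It may expand any existing node in any order, drawing at most $N$ base transitions in total at each level. It returns a complete path in the tree. Selectors, best-of-$N$, beam search, SMC with base proposals, and tree search with backtracking are all included. Every method may know $f_h$ and $g$ exactly.

### 3.2 Base Values and Re-evaluated Values

A selector is *monotone in a score* if, within each tuple, a candidate with a higher score receives at least as much probability as one with a lower score. Greedy selection and softmax selection at any positive strength are monotone. *Base-value guidance* uses as its score an expected reward under the unguided continuation, such as $V_{h-1}$.

Re-evaluation replaces that continuation by the guided one. Suppose $|R|\le V_{\max}$ and evaluation is exact. Anonymous (2027, Theorem 1) shows that $K$ rounds of IQ-Diff with step size $\rho$ satisfy

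$$J_N^\star-J(\widehat\pi_K)\le\frac{H\log N}{\rho K}+\frac{2HV_{\max}}K. \tag{3}$$

A lower bound on $J_N^\star$ is therefore a guarantee for that algorithm.

## 4 THEORETICAL RESULTS

All proofs are in Appendix B.

**Assumption 1 (Lipschitz transitions).** *Each $f_h$ is $\ell_h$-Lipschitz, with $\ell_h>0$.*

**Assumption 2 (Lipschitz error).** *The function $g:\mathbb R^d\to[0,\infty)$ is $1$-Lipschitz.*

We regard $H,\sigma_h,\ell_h,\tau$ as given. An *instance* is any dimension, initial state, maps and error satisfying these assumptions. Define

$$a_h=\sigma_h\prod_{j<h}\ell_j,\qquad A_s=\sum_{h\le s}a_h,\qquad T_s=\tau^2+\sum_{h\le s}a_h^2,$$

$$\boxed{\ \mathcal E_N(u)=\max_{0\le s\le H}\big\{u\sqrt{T_s}-m_NA_s\big\}.\ } \tag{4}$$

The number $a_h$ bounds the effect on the output of a unit change in $z_h$.

**Theorem 1 (Minimax error of candidate selection).** *Let $N\ge1$, $r\ge2$, $t>0$, and $\delta_t=(H+1)e^{-t^2/8}$.*

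*(a) On every instance with $p\ge e^{-r^2/2}$, some selector satisfies*

$$\Pr\big(g(x_0)>\mathcal E_N(r+t)\big)\le\delta_t .$$

*(b) On some one-dimensional instance with $p\ge e^{-r^2/2}$, every width-$N$ search satisfies*

$$\Pr\big(g(x_0)<\mathcal E_N(r-2-t)\big)\le e^{-t^2/2}.$$

At constant confidence, the two bounds differ by an additive $O(\sqrt{\log(H+1)})$ in $r$. This holds uniformly in $N$, the schedule, and the dimension.

**Why gains accumulate.** Informally, reaching the target requires perturbing the whole noise sequence by a vector of length $r$. The part falling in the last $s$ steps can move the output by $r\sqrt{T_s}$. Selection supplies a displacement $m_NA_s$ during those steps. The first quantity adds in squares, while the second adds linearly. A selector may fall behind at one step and recover later, so only windows ending at the output enter (4).

**Proposal coverage.** The guarantee extends to distributions. For a law $\mu$, let

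$$M_r(\mu)=\sup\{\mu(B):P(B)<e^{-r^2/2}\}.$$

**Corollary 1 (Matching any covered law).** *Under Assumption 1, compute $\mathcal E=\mathcal E_N(r+t)$ with $\tau=0$. For every law $\mu$ and $\varepsilon>0$, the output of some Markov selector can be coupled with $Y\sim\mu$ so that*

$$\Pr(|x_0-Y|>\mathcal E+\varepsilon)\le\max\{\delta_t,\ M_r(\mu)+\varepsilon\}.$$

*Consequently, for every $L_R$-Lipschitz reward with $|R|\le V_{\max}$,*

$$J_N^\star\ge\mathbb E_\mu R-L_R\mathcal E-2V_{\max}\max\{\delta_t,M_r(\mu)\}. \tag{5}$$

Choosing among $k$ complete samples gives a law with $M_r(\mu)\le ke^{-r^2/2}$. By data processing, any fine-tuned law has $M_r(\mu)\le2(D_{\rm KL}(\mu\|P)+\log2)/r^2$. Equations (3) and (5) thus compare IQ-Diff with both alternatives, without any per-step coverage condition.

**Candidate exponents.** Fix $\tau>0$, let $r\to\infty$, and take $N=\lceil e^{\theta r^2/2}\rceil$ with $\theta>0$. This is about $p^{-\theta}$ for the rarest admissible targets. Consider the supremum of

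$$\Pr\big(g(x_0)>(1+\varepsilon)\tau r\big)$$

over instances with $p\ge e^{-r^2/2}$. A method *succeeds* if this tends to $0$ for every $\varepsilon>0$. It *fails* if this tends to $1$ for some $\varepsilon>0$. Put

$$\omega_h=\frac{\sqrt{T_h}-\sqrt{T_{h-1}}}{a_h}=\frac{a_h}{\sqrt{T_h}+\sqrt{T_{h-1}}},$$

$$\theta^\star=\max_{1\le s\le H}\Big(\frac{\sum_{h\le s}a_h\omega_h}{\sum_{h\le s}a_h}\Big)^2,\qquad\theta_{\rm base}=\max_h\omega_h^2,\qquad\theta_{\rm path}=\max_h\frac{a_h^2}{T_h}.$$

These satisfy $\theta^\star\le\theta_{\rm base}<\theta_{\rm path}<1$.

**Theorem 2 (Three exponents).**

*(a) If $\theta>\theta^\star$, a suitable selector succeeds. If $\theta<\theta^\star$, every width-$N$ search fails.*

*(b) If $\theta>\theta_{\rm base}$, greedy selection by the base values (2) succeeds. If $\theta<\theta_{\rm base}$, every selector monotone in those values fails.*

*(c) If $\theta<\theta_{\rm path}$, there are instances with $p\ge e^{-r^2/2}$ on which the path returned by any width-$N$ search has total variation distance tending to $1$ from the tilted trajectory law.*

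**What re-evaluation buys.** A fixed soft value pays for the worst single step. The optimal selector pays only for the worst weighted average over a final window. Both cost less than reproducing tilted trajectories, which is what SMC targets even with the optimal twist.

## 5 CASE STUDIES

Both studies are analytical.

### 5.1 Stochastic DDIM on a Geometric Schedule

Use the coordinates $x/\sqrt{\bar\alpha}$, in which the noise level is $\nu=\sqrt{(1-\bar\alpha)/\bar\alpha}$. Suppose $\nu_h=\nu_0e^{h\Delta}$ and the stochasticity is $\eta\in(0,1]$. Assume that the clean-sample predictors $D_h$ are $L$-Lipschitz with $L\ge1$. Exact predictors of log-concave data have $L=1$, by the Brascamp–Lieb inequality. Set

$$\kappa=e^{(2L-1)\Delta},\qquad n=\frac{\kappa+1}{\kappa-1}\ge\frac{2H}{(2L-1)\log(\nu_H/\nu_0)} .$$

**Corollary 2 (Effective number of steps).** *Assumption 1 holds with $\ell_h=e^{2(L-1)\Delta}$, and*

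$$\mathcal E_N(u)\le u\max\{\tau,\nu_0\}\qquad\text{for }0\le u\le m_N\sqrt n .$$

*At $\tau=\sigma_1/\sqrt{\kappa^2-1}$, the exponents are $\theta^\star=\theta_{\rm base}=1/n$ and $\theta_{\rm path}=4n/(n+1)^2$.*

For large $N$, selection therefore approaches sets of probability $N^{-n+o(1)}$. The ratio $\theta_{\rm path}/\theta^\star$ tends to $4$ as the schedule is refined. With $N=2$, every set of probability at least $e^{-r^2/2}$ is approached within distance $(r+t)\nu_0$, with probability at least $1-\delta_t$, once

$$H\ge\tfrac\pi2(2L-1)(r+t)^2\log(\nu_H/\nu_0).$$

For comparison, the noise remaining at level $\nu_0$ has length about $\nu_0\sqrt d$.

### 5.2 A Sampler That Requires Re-evaluation

Theorem 2(b) concerns one soft value. On uneven schedules, changing the temperature or reshaping the reward need not help.

**Theorem 3 (Separation from all base values).** *As $r\to\infty$, there are one-dimensional instances with $\ell_h=1$, $H=O(r^8)$, $0\le g\le1$, and $P(g=0)\ge e^{-r^2/2}$, with the following properties.*

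*(a) The best two-candidate selector has $\mathbb E g(x_0)\to0$.*

*(b) Fix $\theta<1$ and let $N\le e^{\theta r^2/2}$. Let $\Gamma:[0,1]\to\mathbb R$ be any nonconstant nonincreasing function. Every selector monotone in the exact base values of the reward $\Gamma(g(x_0))$ has $\Pr(g(x_0)=1)\to1$, uniformly in $\Gamma$.*

By (3), exact IQ-Diff with reward $-g$, $\rho=1$, and $N=2$ has vanishing expected error after $\lceil r^9\rceil$ rounds. Base-value guidance needs $e^{(1-o(1))r^2/2}$ candidates, the exponent at which best-of-$N$ already succeeds.

## 6 CONCLUSION

Formula (4) determines how far selection can steer a Lipschitz Gaussian sampler in the worst case. Gains accumulate in every dimension and for every target shape, and one trajectory attains the limit of all searches of equal width. A suitable fixed soft value has the optimal exponent on geometric schedules. On uneven schedules, re-evaluation can reduce the candidate count exponentially. These results describe what accurate values achieve. They do not bound the number of simulator calls needed to learn those values.

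## APPENDIX OVERVIEW

Appendix A credits related results and the ideas used in the proofs. Appendix B contains the proofs and states their scope.

## A EXTENDED RELATED WORK

**Particle methods.** Golowich et al. (2026) bound the total variation error of SMC in terms of value error and the one-step ratio $V_{h-1}/V_h$. Zhu & Lu (2026) use a related ratio bound. Those results allow imperfect values and general state spaces. Ours use Gaussian geometry and allow a Euclidean tolerance. In return they need no ratio bound and hold with fewer candidates than are needed to follow the tilted transitions.

**Choice in random processes.** The gain $m_N$ along a linear objective is classical in evolution strategies (Beyer, 2001). Ohayon et al. (2025) select diffusion noises to approach a given image. Azar et al. (1996) and Georgakopoulos et al. (2022) boost event probabilities for controlled walks on graphs. Addario-Berry & Maillard (2020) prove a search threshold on trees with Gaussian increments. Theorem 1 shows that a linear Gaussian example is essentially the worst case among all Lipschitz chains and all targets.

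**Concentration of measure.** Reaching a small set by online perturbations is the theme of Etesami et al. (2020). Lemma B.2 is a weighted form of the infimum-convolution inequality of Maurey (1991). Lemma B.3 is a form of the Harnack inequality of Wang (1997). The distance between two trajectories is tracked by a queueing recursion (Lindley, 1952). The main new step is inequality (6), which compares the optimal selector at one state with the base sampler at another. The filling argument for Corollary 1 resembles that of Harsha et al. (2010).

## B PROOFS AND THEORETICAL DETAILS

### B.1 Normalization and Standard Facts

Replace $x_h$ by $(\prod_{j\le h}\ell_j)x_h$. The output is unchanged, every map becomes $1$-Lipschitz, and the noise scale at step $h$ becomes $a_h$. We use these coordinates except when deriving the DDIM coefficients.

Let $Z\sim\gamma$ be a standard Gaussian vector, $\zeta$ a standard normal variable, and $\mathbb B$ the closed unit ball. We use four standard facts. See Kuelbs & Li (1998) for (G2) and Ledoux (2001) for the others.

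- **(G1)** If $\gamma(B)\ge\Phi(y)$ and $\varrho\ge0$, then $\gamma(B+\varrho\mathbb B)\ge\Phi(y+\varrho)$.
- **(G2)** If $\gamma(B)\ge\Phi(y)$, then $\gamma(B+v)\ge\Phi(y-|v|)$.
- **(G3)** If $F$ is $L$-Lipschitz, then $\Pr(F(Z)-\mathbb EF(Z)>tL)\le e^{-t^2/2}$.
- **(G4)** If $0<\alpha<1$ and nonnegative measurable functions satisfy $F(z)^{1-\alpha}G(y)^\alpha\le K((1-\alpha)z+\alpha y)$ for all $y,z$, then $(\int F)^{1-\alpha}(\int G)^\alpha\le\int K$.

For a random variable $X\in[0,\infty]$, define

$$X^*(y)=\inf\{c:\Pr(X\le c)\ge\Phi(-y)\}.$$

This function is nonincreasing, $X^*(\zeta)$ has the law of $X$, and

$$\Pr(X<X^*(y))\le\Phi(-y)\le\Pr(X\le X^*(y)).$$

We also use $\Phi(2-r)\ge(2\pi)^{-1/2}e^{-(r-1)^2/2}\ge e^{-r^2/2}$ for $r\ge2$.

### B.2 Four Elementary Lemmas

**Lemma B.1 (Gain from selection).** *Let $\xi(z)=\Phi^{-1}(\Phi(z)^{1/N})$ and $u(z)=\xi(z)-z$. Then $\xi(\zeta)$ has the law of the maximum of $N$ independent standard normals, $\mathbb Eu(\zeta)=m_N$, and $u$ is $1$-Lipschitz.*

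*Proof.* The first two claims follow from $\Pr(\xi(\zeta)\le y)=\Phi(y)^N$. Applying (G1) to $\{z\in\mathbb R^N:\max_jz_j\le y\}$ gives $\xi^{-1}(y+\varrho)\ge\xi^{-1}(y)+\varrho$. Hence $\xi$ is increasing and $1$-Lipschitz, which implies the last claim. □

**Lemma B.2 (Infimum convolution).** *Let $\psi:\mathbb R\to[0,\infty]$ be measurable with $\mathbb Ee^{-\psi(\zeta)}>0$. For $\lambda>0$ and $\alpha=\lambda/(1+\lambda)$, put $I(z)=\inf_y\{\lambda\psi(y)+\alpha(y-z)^2/2\}$. Then*

$$\mathbb Ee^{I(\zeta)}\le\big(\mathbb Ee^{-\psi(\zeta)}\big)^{-\lambda}.$$

*Proof.* We have $(1-\alpha)I(z)-\alpha\psi(y)\le\alpha(1-\alpha)(y-z)^2/2$. Therefore (G4) applies with $F(z)=e^{I(z)-z^2/2}$, $G(y)=e^{-\psi(y)-y^2/2}$, and $K(z)=e^{-z^2/2}$. □

**Lemma B.3 (Regularity of base values).** *If $\tau>0$, then $Y_h=\sqrt{-2\log V_h}$ is $T_h^{-1/2}$-Lipschitz.*

*Proof.* For $k>1$ put $k'=k/(k-1)$. Since $(A+B)^2=\inf_{k>1}(kA^2+k'B^2)$ for $A,B\ge0$, the claim is equivalent to

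$$V_h(x')\ge V_h(x)^k\exp\{-k'|x-x'|^2/(2T_h)\}\quad\text{for all }x,x'\text{ and }k>1.$$

It holds at $h=0$ because $Y_0=g/\tau$. For $h\ge1$, let $v=f_h(x)$ and split $w=f_h(x')-v$ as $w_1+w_2$, with $w_1=wT_{h-1}/T_h$ and $w_2=wa_h^2/T_h$. By induction,

$$V_h(x')\ge e^{-k'|w_1|^2/(2T_{h-1})}\,\mathbb E\big[V_{h-1}(v+w_2+a_hZ)^k\big].$$

A Gaussian change of measure and Hölder's inequality bound the expectation below by $V_h(x)^ke^{-k'|w_2|^2/(2a_h^2)}$. Finally,

$$|w_1|^2/T_{h-1}+|w_2|^2/a_h^2=|w|^2/T_h\le|x-x'|^2/T_h.\qquad\square$$

**Lemma B.4 (Following a misleading score).** *Consider at most $H$ consecutive steps in dimension one, starting at $0$, with candidates $x+a_hz$. Let $\bar a=\max a_h$ and $S=\sum a_h^2$ over these steps. Suppose each selection is monotone in a score that is strictly decreasing on $(-\infty,y]$. For $0<y_1<y$, the probability that some candidate exceeds $y$ is at most*

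$$e^{S/2-y_1}+NH\,\Phi\big(-(y-y_1)/\bar a\big).$$

*Proof.* If all candidates in a tuple are at most $y$, their selection probabilities are nonincreasing in their noises $z_j$. By Chebyshev's sum inequality, the conditional mean of $e^{a_hz_{\rm selected}}$ is then at most $N^{-1}\sum_je^{a_hz_j}$. Consequently,

$$\exp\Big(x-\tfrac12\sum_{\text{completed steps}}a_h^2\Big)\,\mathbf 1\{\text{no candidate has exceeded }y\}$$

is a nonnegative supermartingale starting at $1$. By the maximal inequality, the state exceeds $y_1$ while the indicator equals $1$ with probability at most $e^{S/2-y_1}$. Outside this event, a first candidate above $y$ requires a noise above $(y-y_1)/\bar a$. A union bound finishes the proof. □

### B.3 Proof of Theorem 1

**Step 1: the comparison inequality.** Put $\mathcal E=\mathcal E_N(r+t)$ and define

$$F_0=\mathbf 1\{g>\mathcal E\},\qquad F_h(x)=\mathbb E\min_{j\le N}F_{h-1}(f_h(x)+a_hZ_j).$$

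These functions are Borel. The selector that minimizes $F_{h-1}$ in each tuple has failure probability $F_H(x_H)$.

Let $W_h=-\log V_h\in[0,\infty]$. Take independent standard normals $\zeta_j$ and set $U_s=\sum_{j\le s}a_ju(\zeta_j)$. For $e,b\ge0$, let $q_h(e,b)$ be the probability that

$$e+\sqrt{bT_h}-U_h>\mathcal E\qquad\text{or}\qquad\sqrt{bT_s}-U_s>\mathcal E\ \text{ for some }0\le s<h .$$

It is nondecreasing in both arguments. Fix $\lambda>0$ and $\alpha=\lambda/(1+\lambda)$. We prove by induction that, for all $x,x'$ and $b\ge0$,

$$F_h(x)\le\exp\{\lambda W_h(x')-\alpha b/2\}+q_h(|x-x'|,b). \tag{6}$$

At $h=0$, we may assume the exponential is below $1$. Then $W_0(x')\le b/2$, so $g(x')\le\tau\sqrt b$, including when $\tau=0$. Thus $g(x)\le|x-x'|+\sqrt{bT_0}$, and $F_0(x)=1$ forces $q_0=1$.

**Step 2: reduction to one dimension.** Assume (6) at $h-1$. We may suppose $W_h(x')<\infty$. Write $a=a_h$, $e=|x-x'|$, $v=f_h(x)$, and $v'=f_h(x')$, so that $|v-v'|\le e$. Define

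$$\psi=\big(W_{h-1}(v'+aZ)\big)^*,\qquad\chi=\big(F_{h-1}(v+aZ)\big)^*.$$

Since $\chi$ is nonincreasing, Lemma B.1 and (2) give

$$F_h(x)=\mathbb E\chi(\xi(\zeta)),\qquad\mathbb E\exp\{-\psi(\zeta)\}=V_h(x'). \tag{7}$$

Fix $y,k\in\mathbb R$. The set $B=\{z:W_{h-1}(v'+az)\le\psi(y)\}$ has measure at least $\Phi(-y)$. Put $\varrho=(y+e/a-k)_+$. By (G2) and then (G1),

$$C=B+(v'-v)/a+\varrho\mathbb B$$

has measure at least $\Phi(-y-e/a+\varrho)\ge\Phi(-k)$.

For $z\in C$, the point $v+az$ is within $a\varrho$ of a point where $W_{h-1}\le\psi(y)$. The induction hypothesis therefore bounds $F_{h-1}(v+az)$ throughout $C$. By the definition of $\chi$, for every $b'\ge0$,

$$\chi(k)\le\exp\{\lambda\psi(y)-\alpha b'/2\}+q_{h-1}\big((e+a(y-k))_+,\,b'\big). \tag{8}$$

**Step 3: spending the budget $b$.** Fix $z\in\mathbb R$, take $k=\xi(z)=z+u(z)$, and write $w=y-z$. Let $\bar q(z)$ be the conditional probability of the event defining $q_h(e,b)$, given $\zeta_h=z$.

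If $w^2\le b$, take $b'=b-w^2$. Cauchy–Schwarz gives $aw+\sqrt{b'T_{h-1}}\le\sqrt{bT_h}$. Hence

$$(e+aw-au(z))_++\sqrt{b'T_{h-1}}\le\max\big\{\sqrt{bT_{h-1}},\ e+\sqrt{bT_h}-au(z)\big\}.$$

Together with $b'\le b$, this shows that the last term of (8) is at most $\bar q(z)$. Thus

$$\chi(\xi(z))\le\exp\{\lambda\psi(y)+\alpha(y-z)^2/2-\alpha b/2\}+\bar q(z). \tag{9}$$

If $w^2>b$, the exponential in (9) is at least $1$, so (9) still holds.

Take the infimum over $y$ and integrate over $z\sim\mathcal N(0,1)$. Lemma B.2 and (7) give

$$F_h(x)\le\exp\{-\alpha b/2\}\,V_h(x')^{-\lambda}+q_h(e,b),$$

which is (6).

**Step 4: part (a).** Apply (6) with $x=x'=x_H$, $b=(r+t/2)^2$, and $\lambda=t/(2r)$. Since $W_H(x_H)\le r^2/2$, the exponent is at most $-t^2/8$.

By (4), the event defining $q_H(0,b)$ implies

$$m_NA_s-U_s>\tfrac t2\sqrt{T_s}\quad\text{for some }0\le s\le H.$$

This is impossible for $s=0$. For $s\ge1$, Lemma B.1 shows that $U_s$ has mean $m_NA_s$ and is $\sqrt{T_s}$-Lipschitz in $(\zeta_j)$. By (G3), each such event has probability at most $\exp(-t^2/8)$. Summing gives $F_H(x_H)\le\delta_t$.

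**Step 5: part (b).** Let $s$ attain the maximum in $\mathcal E_N(r-2-t)$. If $s=0$, take $g\equiv\tau(r-2)$.

Otherwise use the *linear chain of length $s$*: $d=1$, $f_h\equiv0$ for $h\ge s$, and $f_h(x)=x$ for $h<s$. Its output is $x_0=\sum_{h\le s}a_hz_h$. Put

$$b=(r-2)\sqrt{T_s},\qquad g(x)=(b-x)_+ .$$

We have $V_0(x)\ge\Pr(x+\tau\zeta\ge b)$, and $x_0+\tau\zeta\sim\mathcal N(0,T_s)$. Hence $p\ge\Phi(2-r)\ge e^{-r^2/2}$.

Generate independent normals $z_{h,j}$ in advance, and use $z_{h,j}$ for the search's $j$th draw at level $h$. Every possible output satisfies

$$x_0\le\sum_{h\le s}a_h\max_{j\le N}z_{h,j}.$$

The right side has mean $m_NA_s$ and is $\sqrt{T_s}$-Lipschitz. Now (G3) proves (b). □

### B.4 Proof of Corollary 1

Choose finitely many disjoint Borel cells of diameter at most $\varepsilon$, with total $\mu$-mass at least $1-\varepsilon$. Give each cell a capacity equal to its $\mu$-mass. We build a mixture of selectors while filling these capacities.

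Let $B$ be the union of the cells that are not yet full. If $P(B)\ge e^{-r^2/2}$, take the selector of Theorem 1(a) for $g=\operatorname{dist}(\cdot,B)$. Whenever its output has $g\le\mathcal E$, assign that output to a nearest unfilled cell, breaking ties by index. Increase the selector's mixture weight until another cell fills or the total weight reaches $1$. Then repeat.

The process stops after finitely many rounds, in one of two ways.

- The total weight reaches $1$. The assigned mass is then at least $1-\delta_t$.
- We reach $P(B)<e^{-r^2/2}$. The full cells then have mass at least $1-\varepsilon-M_r(\mu)$. Give the remaining weight to any selector and leave its outputs unassigned.

For an assigned output, draw $Y$ from $\mu$ conditioned on its cell. For an unassigned output, draw $Y$ from the normalized unused part of $\mu$. Then $Y\sim\mu$, and assigned outputs satisfy $|x_0-Y|\le\mathcal E+\varepsilon$.

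To make the mixture Markov, average its rules at step $h$ using the conditional law of the component given $x_h$ (Derman & Strauch, 1966). The candidates are independent of the component given $x_h$, so all state marginals are preserved. Taking expected rewards and letting $\varepsilon\downarrow0$ proves (5). □

### B.5 Proof of Theorem 2

Constants in this subsection may depend on $a_1,\dots,a_H$, $\tau$, and $\theta$, but not on $r$ or the instance.

**Step 1: part (a).** We have $\sum_{h\le s}a_h\omega_h=\sqrt{T_s}-\tau$ and $m_N/r\to\sqrt\theta$. With $t=\sqrt r$, both error levels in Theorem 1, divided by $r$, tend to

$$\max_{0\le s\le H}\{\sqrt{T_s}-\sqrt\theta A_s\}.$$

This equals $\tau$ if $\theta>\theta^\star$ and exceeds $\tau$ if $\theta<\theta^\star$.

**Step 2: success in part (b).** Fix $\beta$ with $\sqrt{\theta_{\rm base}}<\beta<\sqrt\theta$. Put $k=\beta r$ and $K=k/\sqrt{\theta_{\rm base}}$, so that $K/r$ is a constant greater than $1$.

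Suppose $V_h(x)\ge3^{-H}e^{-r^2/2}$. By Lemma B.3, the variable $Y=Y_{h-1}(f_h(x)+a_hZ)$ is $c$-Lipschitz in $Z$, where $c=a_h/\sqrt{T_{h-1}}$. Let $y_0=Y^*(k)$. The greedy candidate has $Y\le y_0$, except with probability at most $e^{-N\Phi(-k)}\to0$.

By (G1), $\Pr(Y<y_0-cs)\le\Phi(-k-s)$ for all $s\ge0$. So $Y$ stochastically dominates $y-c(\zeta-k)_+$, where $y=\min\{y_0,K\}$. Using $e^{-v_+^2/2}\le e^{-v^2/2}+\mathbf 1\{v\le0\}$, we obtain

$$V_h(x)=\mathbb Ee^{-Y^2/2}\le e^{-y^2/2}+2\exp\Big\{-\frac{(y+ck)^2}{2(1+c^2)}\Big\}\le3e^{-y^2/2}.$$

The last inequality uses $k\ge\omega_hy$ and $1+c\omega_h=\sqrt{1+c^2}$.

For large $r$, this excludes $y=K$. Hence $y=y_0$, and the greedy candidate satisfies $V_{h-1}\ge V_h(x)/3$. Iterating over the $H$ steps gives $g(x_0)^2\le\tau^2(r^2+2H\log3)$ with probability tending to $1$.

**Step 3: failure in part (b).** Let $s$ maximize $\omega_s$. Since $a_h=\omega_h(\sqrt{T_h}+\sqrt{T_{h-1}})$, we have $a_h\le a_s$ for $h\le s$. Choose constants with

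$$\sqrt\theta<\beta<\omega_s,\qquad1<\lambda_1<\lambda_0:=\frac{\sqrt{T_s}-\beta a_s}{\sqrt{T_{s-1}}}.$$

Use the linear chain of length $s$, with $b=(r-2)\sqrt{T_s}$ and

$$g(x)=\min\{(b-x)_+,\ \lambda_1\tau r+\arctan x\}.$$

For large $r$, this function is nonnegative and $1$-Lipschitz. It is at most the error used in Theorem 1(b), so $p\ge e^{-r^2/2}$.

Put $y=\beta a_sr$. For $x\le y$, the quantity $v=b-x$ satisfies

$$v\ge\lambda_0\sqrt{T_{s-1}}\,r-O(1),\qquad|x|=O(v).$$

Since $\sqrt{T_{s-1}}\ge\tau$, the second branch of $g$ is active on $(-\infty,y+1]$. For $0\le h<s$, let $X=x+\sqrt{T_h-\tau^2}\,\zeta$. Then

$$\tau^2V_h'(x)=-\mathbb E\big[g(X)g'(X)V_0(X)\big].$$

The first branch of $g$ contributes at most

$$O(r)\,\mathbb Ee^{-(b-X)^2/(2\tau^2)}\le O(r)\,e^{-v^2/(2T_{s-1})}\le v^{-2}e^{-\lambda_0^2r^2/2+O(r)}.$$

The second branch contributes negatively everywhere. Restricting it to $|X-x|\le1$ bounds its contribution above by $-v^{-2}e^{-\lambda_1^2r^2/2-O(r)}$. Since $\lambda_1<\lambda_0$, each $V_h$ with $h<s$ is strictly decreasing on $(-\infty,y]$ for large $r$.

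Apply Lemma B.4 with $\bar a=a_s$ and $y_1=\sqrt r$. Because $\beta>\sqrt\theta$, we have $x_0\le y$ with probability tending to $1$. On that event $g(x_0)\ge\lambda_1\tau r-\pi/2$, so the selector fails.

**Step 4: part (c).** Let $s$ maximize $a_s^2/T_s$. Use the linear chain of length $s$ with $g(x)=|b-x|$ and $b=(r-2)\sqrt{T_s}$. For large $r$,

$$p=\tau T_s^{-1/2}e^{-(r-2)^2/2}\ge e^{-r^2/2}.$$

Tilting is the same as conditioning on $x_0+\tau\zeta=b$. Under the tilted law, $z_s=x_{s-1}/a_s$ is therefore Gaussian with mean $(r-2)\sqrt{\theta_{\rm path}}$ and variance at most $1$.

Fix $\sqrt\theta<\beta<\sqrt{\theta_{\rm path}}$. The event $\{z_s>\beta r\}$ has tilted probability tending to $1$. Under any width-$N$ search, its probability is at most $N\Phi(-\beta r)\to0$. □

### B.6 Proof of Corollary 2

In the stated coordinates, DDIM has

$$f_h(x)=cx+(1-c)D_h(x),\qquad\sigma_h=\eta\nu_{h-1}\sqrt{1-e^{-2\Delta}},$$

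where $c=e^{-\Delta}\sqrt{1-\eta^2(1-e^{-2\Delta})}\in[e^{-2\Delta},1]$. The Lipschitz constant of $f_h$ is at most $1+2\Delta(L-1)\le e^{2\Delta(L-1)}$. With this choice of $\ell_h$, we get $a_h=\sigma_1\kappa^{h-1}$.

Let $\bar\tau=\sigma_1/\sqrt{\kappa^2-1}$. Since $\sigma_1^2\le2\Delta\nu_0^2$ and $\kappa^2-1\ge2\Delta$, we have $\bar\tau\le\nu_0$. At $\tau=\bar\tau$,

$$\sqrt{T_s}=\bar\tau\kappa^s=\bar\tau+A_s/\sqrt n .$$

This gives $\omega_h^2=1/n$ and $a_h^2/T_h=1-\kappa^{-2}=4n/(n+1)^2$.

As a function of $\tau$, $\sqrt{T_s}$ is nondecreasing and $\sqrt{T_s}-\tau$ is nonincreasing. Hence $\sqrt{T_s}\le\max\{\tau,\bar\tau\}+A_s/\sqrt n$ for every $\tau\ge0$. Substituting into (4) completes the proof. □

### B.7 Proof of Theorem 3

Take $H=\lceil4r^8\rceil+2$, $x_H=0$, $\tau=0$, and

$$a_H=1,\qquad a_h=r^{-7}\ \ (1<h<H),\qquad a_1=r^{-2}.$$

Let $f_h(x)=x$ for $h\ge2$, and put

$$f_1(x)=\max\{x-r+2,\ -4-\arctan x\},\qquad g(x)=\min\{1,(-x)_+\}.$$

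Since $x_0\ge\sum_ha_hz_h-r+2$, we have $p\ge\Phi(2-r)\ge e^{-r^2/2}$.

**Part (a).** Apply Theorem 1(a) with $N=2$ and $t=r$. For $s<H$ and large $r$, we have $2r\sqrt{T_s}\le3/r$. The term $s=H$ in (4) is negative, because $T_H\to1$ and $m_2A_H\ge4r/\sqrt\pi$. Hence

$$\mathbb Eg(x_0)\le3/r+(H+1)e^{-r^2/8}\to0 .$$

**Part (b).** The function $\Gamma\circ g$ is nondecreasing, nonconstant, and constant on each side of $[-1,0]$. Almost everywhere, it equals a constant plus an integral of the indicators $\mathbf 1\{x\ge y\}$ against a nonzero finite positive measure on $[-1,0]$.

Fix $\beta\in(0,1)$ with $\beta^2>\theta$. For $1\le h<H$ and $y\in[-1,0]$,

$$\Pr(x_0\ge y\mid x_h=x)=\mathbb E\,\Phi\big(r^2(f_1(X)-y)\big),$$

where $X$ is Gaussian with mean $x$ and variance at most $5r^{-6}$. The derivative in $x$, divided by $r^2$, is

$$\mathbb E\big[f_1'(X)\,\Phi'\big(r^2(f_1(X)-y)\big)\big].$$

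Let $x\le\beta r$. The first branch of $f_1$ can be active only if $X\ge r-8$, so it contributes at most $\exp\{-r^6(r-8-x)^2/10\}$.

On the second branch, $|f_1(X)-y|\le6$ and $f_1'(X)=-1/(1+X^2)$. Restricting to $|X-x|\le1$, its contribution is at most $-c(1+x^2)^{-1}e^{-18r^4}$ for an absolute constant $c>0$.

For large $r$, the negative term dominates uniformly over $x\le\beta r$, $y$, and $h$. Thus the base values of every admissible $\Gamma$ are strictly decreasing on $(-\infty,\beta r]$ at levels $1\le h<H$.

Apply Lemma B.4 to steps $H,\dots,2$, with $\bar a=1$ and $y_1=\sqrt r$. With probability tending to $1$, we have $x_1\le\beta r$ and hence $f_1(x_1)\le-2$. All final candidates are then at most $-1$, except with probability at most $N\Phi(-r^2)\to0$. Therefore $\Pr(g(x_0)=1)\to1$. □

### B.8 Scope

**Regularity only along successful paths.** The proof of (6) uses Assumption 1 only at points $x'$ with $V_h(x')>0$. Suppose $|f_h(x)-f_h(x')|\le\ell_h|x-x'|$ is known only for $x'$ in a Borel set $G_h$ and all $x$. Multiplying $V_h$ by $\mathbf 1_{G_h}$ in its recursion proves Theorem 1(a) with

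$$p=\mathbb E\big[V_0(x_0)\mathbf 1\{x_h\in G_h\text{ for all }h\ge1\}\big].$$

**Initial state.** All comparisons share the context and $x_H$, as in the definition of $J_N^\star$. Selection of the initial noise can be included as an additional step with a constant map.

**Sharpness and computation.** The lower bounds are worst-case statements for given $\sigma_h$ and $\ell_h$, and a particular model may be easier to steer. The upper bounds use exact values. They do not imply that those values can be computed efficiently, and reward steering is known to be hard in some cases (Moitra et al., 2026).
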